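\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\def\qed{\hfill $\blacksquare$\smallskip}

\begin{document}

\title{Maximum likelihood estimators and Hermite random walks: exact rate, limit law and consistency threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bertin, Torres and Tudor proved that a pseudo maximum likelihood estimator of the drift of a Rosenblatt random walk, built from $N^{\alpha}$ observations with step $1/N$, is strongly consistent if $\alpha>2-2H$. They left its $L^p$ consistency open. We show that it is consistent, almost surely or in any $L^p$, if and only if $\alpha>1-H$. Its exact rate is $N^{\alpha+H-1}$. The normalized error converges, with all its moments, to a product of two independent normal variables, and it obeys a law of the iterated logarithm. These results hold for Hermite random walks of every order $q\geq 2$. We also obtain the threshold and a limit law for a nonlinear drift.
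\end{abstract}

{\bf AMS Classification Numbers:} 60G18, 62M09, 60F15, 60F17.

\section{Introduction}

Self-similar processes with stationary increments are the possible scaling limits of sums of stationary data, and this explains their role in the modelling of long memory. When the data are functions of a strongly dependent Gaussian sequence, the limits are the Hermite processes (see \cite{DM}, \cite{Ta}). Such a process has an order $q\geq 1$ and a self-similarity index $H\in(\frac12,1)$. Order one gives the fractional Brownian motion (fBm) and order two the Rosenblatt process. All of them have the covariance of the fBm, but for $q\geq 2$ they are not Gaussian.

For equations driven by the fBm, maximum likelihood estimators (MLE) of the drift can be derived from the Girsanov theorem (see \cite{KB}, \cite{TV}). For $q\geq2$ no explicit likelihood is available, and other methods have been used. Moment estimators over a long time interval are studied in \cite{NT}. For Rosenblatt noise, \cite{CKM} gives a strongly consistent estimator from observations on a bounded interval, and deduces that different drifts lead to singular laws.

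A likelihood approach was proposed by Bertin, Torres and Tudor \cite{BTT}. They consider the model
$$Y_j=a\frac jN+Z^N_{j/N},\qquad j=0,\ldots,n,\qquad n=[N^\alpha],$$
where $Z^N$ is the random walk approximation of the Rosenblatt process from \cite{ToTu}. Given the past, an increment of this walk is Gaussian with a mean $f_j$ and a variance $g_j^2$. Maximizing the product of the conditional densities, with $f_j$ and $g_j$ held fixed, gives a pseudo-MLE $\hat a_N$. The main theorem of \cite{BTT} states that $\hat a_N$ is strongly consistent; it rests on their Lemma 1, which assumes $\alpha>2-2H$. Consistency in $L^p$, even for $p=1$, is posed there as an open problem. The difficulty is that $\hat a_N-a$ is a ratio of two non-integrable variables. We are not aware of later results on this estimator.

Our purpose is to determine its asymptotic behavior exactly, for every order $q\geq2$. We prove that, for all $\alpha>0$,
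$$N^{\alpha+H-1}(\hat a_N-a)\longrightarrow\sigma\cN_1\cN_2\quad\mbox{in law and with all moments},$$
where $\cN_1,\cN_2$ are independent standard normal variables and $\sigma=\sigma(q,H)>0$, and that
$$\limsup_{N\to\infty}\frac{N^{\alpha+H-1}|\hat a_N-a|}{\log\log N}=\sigma\quad\mbox{almost surely}.$$
Thus $\alpha>1-H$ is necessary and sufficient for strong consistency and for $L^p$ consistency. This halves the threshold of \cite{BTT} and solves their open problem. The error is of order $N^{1-H}/n$, whereas the condition $\alpha>2-2H$ corresponds to the order $N^{1-H}/\sqrt n$. The reason is that the estimator is governed by the few steps at which $g_j$ is close to zero.

When the variances are independent, it is known that small variances speed up weighted means; see Sarantsev \cite{Sa}. Stable limits for heavy-tailed functions of a long memory Gaussian sequence were obtained by Sly and Heyde \cite{SH}, and the use of conditional tails to obtain such limits goes back to Durrett and Resnick \cite{DR}. In our model the $g_j$ form a non-stationary long memory sequence in the chaos of order $q-1$, and they are built from the same variables that they multiply. We handle this by a small ball estimate for pairs of multilinear polynomials and by an almost sure approximation with a planar Brownian motion. Like those of \cite{BTT}, our results concern the random walk model and an estimator that uses $f_j$ and $g_j$; see the Comment at the end of Section \ref{main}.

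Section \ref{prelim} introduces the model and treats the simple case of independent weights. Section \ref{main} contains the Brownian approximation and the main theorem. In Section \ref{nonlin} the constant drift is replaced by $a\,b(Y)$. The computations on the kernel of the walk are in the Appendix.

\section{Preliminaries}\label{prelim}

We fix $q\geq2$ and $H\in(\frac12,1)$, and we put $\nu=(1-H)/q$ and $d=\frac12-\nu$. The letters $c,C,C_p$ denote positive constants that may change from line to line. The Hermite process is the multiple Wiener integral $Z_t=\int F(t,y)\,dW_{y_1}\cdots dW_{y_q}$ over $[0,t]^q$, where
$$F(t,y)=\kappa\int_0^t\prod_{l=1}^qK(s,y_l)\,ds,\qquad K(s,y)=\Big(\frac sy\Big)^d(s-y)_+^{d-1},\qquad\kappa^2=\frac{H(2H-1)}{q!\,\beta(d,1-2d)^q},$$
and $\beta$ is the beta function (see \cite{PT}). It satisfies $\E|Z_t-Z_s|^2=|t-s|^{2H}$.

Let $(\xi_i)_{i\in\mathbb Z}$ be independent $N(0,1)$ variables, $\cF_j=\sigma(\xi_1,\ldots,\xi_j)$ and $\Delta_i=(\frac{i-1}N,\frac iN]$. The Hermite random walk is
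\begin{equation}\label{walk}
Z^N_{j/N}=N^{q/2}\sum_{\substack{1\leq i_1,\ldots,i_q\leq j\\ \text{distinct}}}\Big(\int_{\Delta_{i_1}\times\cdots\times\Delta_{i_q}}F(j/N,y)\,dy\Big)\xi_{i_1}\cdots\xi_{i_q},\qquad j\geq q,
\end{equation}
with $Z^N_{j/N}=N^{-H}(\xi_1+\cdots+\xi_j)$ for $j<q$. For $q=2$ this is the walk of \cite{BTT}, including their convention for the first step. We can write
$$Y_{j+1}-Y_j=\frac aN+f_j+g_j\xi_{j+1}$$
with $f_j,g_j$ measurable with respect to $\cF_j$. The pseudo-MLE is\footnote{The displayed definition in the arXiv version of \cite{BTT} has an extra term $-a/N$ in the numerator. This is a misprint, as the formula for $\hat a_N-a$ that follows it shows.}
\begin{equation}\label{mle}
\hat a_N=N\,\frac{\sum_{j=0}^{n-1}(Y_{j+1}-Y_j-f_j)g_j^{-2}}{\sum_{j=0}^{n-1}g_j^{-2}},\qquad n=[N^\alpha].
\end{equation}
Since $F(ct,cy)=c^{H-q/2}F(t,y)$, the variables $G_j=N^Hg_j$ do not depend on $N$, and
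\begin{equation}\label{err}
\hat a_N-a=N^{1-H}\frac{M_n}{T_n},\qquad M_n=\sum_{j=0}^{n-1}\frac{\xi_{j+1}}{G_j},\qquad T_n=\sum_{j=0}^{n-1}\frac1{G_j^2}.
\end{equation}

Let us describe the $G_j$. For a sequence $e=(e_k)_{k\geq0}$ of functions on $(0,1)$ such that $\|e\|^2:=\sup_u\sum_ke_k(u)^2<\infty$, put
$$\Gamma_j(e)=q!\,\kappa\sum_{1\leq k_1<\cdots<k_{q-1}}\Big(\int_0^1e_0e_{k_1}\cdots e_{k_{q-1}}\,du\Big)\xi_{j+1-k_1}\cdots\xi_{j+1-k_{q-1}}.$$
We have $G_0=\cdots=G_{q-2}=1$. Reading off the coefficient of $\xi_{j+1}$ in $Z^N_{(j+1)/N}$ gives, for $j\geq q-1$,
$$G_j=\Gamma_j(h^j),\qquad h^j_k(u)=\one_{\{k\leq j\}}\int_{j-k}^{j+1-k}K(j+u,y)\,dy.$$
In particular $G_j$ is a nonzero polynomial, so $G_j\neq0$ a.s. We will compare it with the stationary sequences
$$\bar G_j=\Gamma_j(h),\qquad\bar G_j^{(r)}=\Gamma_j\big((h_k\one_{\{k\leq r\}})_k\big),\qquad h_k(u)=\frac{(k+u)^d-(k+u-1)_+^d}{d}.$$
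The next lemma is proved in the Appendix.

\begin{lemma}\label{kernel}
For $j\geq q$ and $r\geq1$ we have $h^j_k\geq h_k>0$ for $0\leq k\leq j$, and
$$\|G_j-\bar G_j\|_2\leq Cj^{-\nu},\qquad\|\bar G_j-\bar G_j^{(r)}\|_2\leq Cr^{-\nu}.$$
\end{lemma}

We use two standard facts about a nonzero polynomial $P$ of degree at most $k$ in independent standard normal variables: hypercontractivity (see \cite{Ja}, Chapter 5) and the Carbery--Wright inequality \cite{CW}. They state that
\begin{equation}\label{poly}
\|P\|_p\leq C_{k,p}\|P\|_2,\qquad\pr(|P|\leq\eps\|P\|_2)\leq C_k\eps^{1/k}.
\end{equation}
Next, let $u_j$ be $\cF_j$-measurable, $M=\sum_{j<n}u_j\xi_{j+1}$ and $T=\sum_{j<n}u_j^2$. Successive conditioning gives $\E\exp(yM-y^2T/2)=1$ for all real $y$, with no integrability assumption on the $u_j$. Markov's inequality then yields the self-normalized bounds (cf. \cite{dlP})
\begin{equation}\label{expo}
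\pr(|M|>yT,\ T\geq t)\leq2e^{-y^2t/2},\qquad\pr(|M|>y,\ T\leq t)\leq2e^{-y^2/(2t)},\qquad y,t>0.
\end{equation}

We now look at the simple case that will guide us. Let $(B^1,B^2)$ be a planar Brownian motion and
$$\tau(t)=\inf\{u\geq0:B^1_u>t\},\qquad L_t=\big(\tau(t),B^2_{\tau(t)}\big).$$
It is classical that $L$ is a L\'evy process without Gaussian part, and that
\begin{equation}\label{lawL}
L_t\stackrel{\rm law}{=}\Big(\frac{t^2}{\cN_1^2},\frac{t\cN_2}{|\cN_1|}\Big).
\end{equation}
If $S_n(x,y)=(x/n^2,y/n)$, the process $(S_nL_{nt})_{t\geq0}$ has the law of $L$. Since $L$ is a.s. continuous at each fixed time, it follows that for any random times $\theta_n\geq 0$,
\begin{equation}\label{ansc}
\theta_n/n\to t\ \mbox{ in probability}\quad\Longrightarrow\quad S_n(L_{\theta_n}-L_{nt})\to0\ \mbox{ in probability}.
\end{equation}
If the $G_j$ were i.i.d. $N(0,\sigma^2)$ and independent of the $\xi_j$, then $(T_n,M_n)_n$ would have the law of $(L_{n/\sigma})_n$, and $nM_n/T_n$ would have exactly the law of $\sigma\cN_1\cN_2$. The almost sure behavior in that case is given by the following lemma.

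\begin{lemma}\label{lil}
Almost surely, $\log\tau(t)/\log t\to2$ as $t\to\infty$ and, for every sequence $t_N\to\infty$ with $t_{N+1}/t_N\to1$ and for both signs,
$$\limsup_{N\to\infty}\ \pm\frac{t_NB^2_{\tau(t_N)}}{\tau(t_N)\log\log t_N}=1.$$
\end{lemma}
{\bf Proof: } By (\ref{lawL}), $\pr(\tau(t)\notin[t^{2-\eps},t^{2+\eps}])\leq Ct^{-\eps/2}$. The first claim follows from the Borel--Cantelli lemma along $t=2^k$ and from monotonicity.

Let $l(s)=\sqrt{s\log\log s}$. Strassen's theorem \cite{St} says that, a.s., the functions $u\mapsto(B^1_{su},B^2_{su})/l(s)$ are relatively compact in $C([0,1],\mathbb R^2)$ as $s\to\infty$, and that their limit points are the absolutely continuous $f$ with $f(0)=0$ and $\int_0^1|f'|^2\leq2$. Such an $f$ satisfies $|f_1(1)f_2(1)|\leq1$. Since $t=B^1_{\tau(t)}$ and $\log\log\tau(t)\sim\log\log t$, the upper bound follows.

For the lower bound, take $s_k\to\infty$ along which the limit is $f(u)=(u,\pm u)$, and fix $v\in(0,1)$. As $t_{N+1}/t_N\to1$, there are $N_k\to\infty$ with $t_{N_k}/l(s_k)\to v$. Then $\tau(t_{N_k})/s_k\to v$ and $\pm B^2_{\tau(t_{N_k})}/l(s_k)\to v$. The expression in the lemma therefore tends to $v$ along $N_k$, and we let $v\to1$. \qed

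\section{The pseudo-MLE for Hermite random walks}\label{main}

For $j\geq q$ write $G_j=m_j+s_j\xi_j$, where $V_j=(m_j,s_j)$ is $\cF_{j-1}$-measurable. Define $\bar V_j$ and $\bar V_j^{(r)}$ in the same way from $\bar G_j$ and $\bar G_j^{(r)}$. By orthogonality and Lemma \ref{kernel},
\begin{equation}\label{Vapprox}
\|V_j-\bar V_j\|_2\leq Cj^{-\nu},\qquad\|\bar V_j-\bar V_j^{(r)}\|_2\leq Cr^{-\nu}.
\end{equation}
The polynomial $s_j$ is nonzero, so $s_j\neq0$ a.s. Given $\cF_{j-1}$, the variable $G_j$ has the density
$$\varphi_j(x)=\frac{\psi(m_j-x,s_j)}{\sqrt{2\pi}},\qquad\mbox{where}\quad\psi(m,s)=\frac1{|s|}e^{-m^2/(2s^2)},\quad\psi(m,0)=0.$$
The function $\psi$ is smooth on $\mathbb R^2\setminus\{0\}$ and homogeneous of degree $-1$. Hence
\begin{equation}\label{psi}
\psi(v)\leq C|v|^{-1},\qquad|\nabla\psi(v)|\leq C|v|^{-2}.
\end{equation}
Put $\lambda_j=\psi(V_j)$ and let $\tilde\varphi_j$ be the $N(0,\lambda_j^{-2})$ density, so that $\tilde\varphi_j(0)=\varphi_j(0)$. The constant in our results is
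\begin{equation}\label{sigma}
\sigma=\big(\E\psi(\bar V_0)\big)^{-1}.
\end{equation}
The expectation is positive because the second coordinate of $\bar V_0$ is not a.s. zero, and it is finite by Lemma \ref{small} below. For $q=2$ the variable $\bar G_0$ is Gaussian and $\E\psi(\bar V_0)/\sqrt{2\pi}$ is its density at zero. In that case
$$\sigma^2=\E\bar G_0^2=\frac{32(2H-1)}{H^3\beta(\frac H2,1-H)^2}\sum_{k\geq1}\Big(\int_0^1u^{H/2}\big((k+u)^{H/2}-(k+u-1)^{H/2}\big)du\Big)^2.$$

For $q=2$, $s_j$ is deterministic and bounded below. For $q\geq3$ it can be small, and we need to know that $m_j$ and $s_j$ are rarely small together. We write $[P]_I$ for the coefficient of $\prod_{i\in I}\xi_i$ in a multilinear polynomial $P$.

\begin{lemma}\label{pair}
Let $k\geq1$ and $c_0>0$. Let $P$ and $Q$ be homogeneous multilinear polynomials in the $\xi_i$, of degrees $k$ and $k-1$. Assume that, for some set $J$ of $k$ indices, $|[P]_J|\geq c_0$ and $|[Q]_{J\setminus\{i\}}|\geq c_0$ for all $i\in J$. Then $\E|(P,Q)|^{-1-\eta}\leq C$, where $\eta\in(0,1]$ depends only on $k$, and $C$ only on $k$ and $c_0$.
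\end{lemma}
{\bf Proof: } We use induction on $k$. If $k=1$, then $Q$ is a constant with $|Q|\geq c_0$. Let $k\geq2$, choose $i\in J$ and write $P=P_0+P_1\xi_i$, $Q=Q_0+Q_1\xi_i$, where $P_0,P_1,Q_0,Q_1$ do not involve $\xi_i$. The pair $(P_1,Q_1)$ satisfies the assumption with $J'=J\setminus\{i\}$. Hence $R=|(P_1,Q_1)|$ satisfies $\E R^{-1-\eta'}\leq C$ for some $\eta'>0$.

Consider $D=P_0Q_1-P_1Q_0=PQ_1-P_1Q$, which has degree $2k-2$ and does not involve $\xi_i$. The monomial $\prod_{l\in J'}\xi_l^2$ does not occur in $P_0Q_1$, because each monomial of $P_0$ contains $k$ distinct variables. In $P_1Q_0$ it has the coefficient $[P]_J[Q]_{J'}$. Gaussian integration by parts gives
$$\Big|\E\Big(D\prod_{l\in J'}(\xi_l^2-1)\Big)\Big|=2^{k-1}\big|[P]_J[Q]_{J'}\big|,$$
so $\|D\|_2\geq c_0^2$ by the Cauchy--Schwarz inequality.

Let $0<\eps\leq1$. If $|(P,Q)|\leq\eps$, then $|D|\leq\eps R$, and $\xi_i$ lies in an interval of length at most $2\eps/R$ determined by the other variables. We integrate first in $\xi_i$, and then separate the cases $R>\eps^{-1/2}$ and $R\leq\eps^{-1/2}$. This gives
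$$\pr(|(P,Q)|\leq\eps)\leq\eps\,\E\big(R^{-1}\one_{\{|D|\leq\eps R\}}\big)\leq\eps^{3/2}+\eps\,\|R^{-1}\|_{1+\eta'}\,\pr(|D|\leq\sqrt\eps)^{\eta'/(1+\eta')}.$$
By (\ref{poly}) this is at most $C\eps^{1+2\eta}$ for some $\eta=\eta(k)\in(0,1]$, and the claim follows by integration. \qed

\begin{lemma}\label{small}
There is $\eta\in(0,1]$ such that, for all $j\geq q$ and $\eps>0$,
\begin{itemize}
\item[(a)] $\E|V_j|^{-1-\eta}+\E|\bar V_0|^{-1-\eta}+\E\lambda_j^{1+\eta}\leq C$;
\item[(b)] $\pr(|G_j|\leq\eps)\leq C\eps$;
\item[(c)] $\pr(|G_j|\leq\eps,\ |G_{j+1}|\leq\eps)\leq C\eps^{1+\eta/2}$;
\item[(d)] $\E\int_{-\eps}^\eps|\varphi_j(x)-\tilde\varphi_j(x)|\,dx\leq C\eps^{1+\eta}$.
\end{itemize}
\end{lemma}
{\bf Proof: } By Lemma \ref{kernel}, the coefficients of $G_j$ with $k_1,\ldots,k_{q-1}\leq q$ are bounded below by a positive constant independent of $j\geq q$. So Lemma \ref{pair}, with $k=q-1$, applies uniformly in $j$ to $(m_j,s_j)$ with $J=\{j-q+1,\ldots,j-1\}$, and to $(G_j,s_{j+1})$ with $J=\{j-q+2,\ldots,j\}$. The first application bounds $\E|V_j|^{-1-\eta}$. The rest of (a) follows from (\ref{psi}) and from Fatou's lemma, since $V_j\to\bar V_0$ in law.

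If $|x|\leq|V_j|/2$, then (\ref{psi}) gives $\varphi_j(x)\leq C|V_j|^{-1}$ and $|\varphi_j'(x)|+|\tilde\varphi_j'(x)|\leq C|V_j|^{-2}$. The two densities agree at zero. Using the trivial bounds when $\eps>|V_j|/2$, we get
$$\int_{-\eps}^\eps\varphi_j\leq\frac{C\eps}{|V_j|},\qquad\int_{-\eps}^\eps|\varphi_j-\tilde\varphi_j|\leq C\min\Big(1,\frac{\eps^2}{|V_j|^2}\Big)\leq C\Big(\frac\eps{|V_j|}\Big)^{1+\eta}.$$
This proves (b) and (d).

For (c) we may assume $\eps\leq1$. On $\{|G_j|\leq\eps\}$,
$$\pr(|G_{j+1}|\leq\eps\mid\cF_j)\leq\min\Big(1,\frac\eps{|s_{j+1}|}\Big)\leq\frac{\sqrt2\,\eps}{|(G_j,s_{j+1})|}.$$
By H\"older's inequality and the second application of Lemma \ref{pair}, the probability in (c) is at most $C\eps\,\pr(|G_j|\leq\eps)^{\eta/(1+\eta)}\leq C\eps^{1+\eta/2}$. \qed

\begin{lemma}\label{lln}
Almost surely, $\frac1n\sum_{j=q}^{n-1}\lambda_j\to1/\sigma$.
\end{lemma}
{\bf Proof: } By the ergodic theorem the claim holds with $\psi(\bar V_j)$ in place of $\lambda_j$. For $\theta\in(0,1]$ and $v,w\neq0$,
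$$|\psi(v)-\psi(w)|\leq C|v-w|^\theta\big(|v|^{-1-\theta}+|w|^{-1-\theta}\big).$$
Indeed, if $|v|\leq|w|$, use the second bound in (\ref{psi}) when $|v-w|\leq|v|/2$, and the first one otherwise. Take $\theta=\eta/4$, so that $\frac\theta2+\frac{1+\theta}{1+\eta}\leq1$. H\"older's inequality, (\ref{Vapprox}) and Lemma \ref{small}(a) give $\E|\lambda_j-\psi(\bar V_j)|\leq Cj^{-\nu\theta}$. Hence $\sum_jj^{-1}|\lambda_j-\psi(\bar V_j)|<\infty$ a.s., and Kronecker's lemma concludes the proof. \qed

We can now reduce the problem to the case of independent weights. The variable $\xi_{j+1}$ plays two roles: it is the numerator attached to $G_j$, and it is the new randomness in $G_{j+1}$. The first role matters only when $G_j$ is small, and the second only when $G_{j+1}$ is small. By Lemma \ref{small}(c) the two rarely matter together, and the construction below assigns one role at a time.

\begin{prop}\label{strong}
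There is $\gamma>0$ for which one can construct, on one probability space, the sequence $(\xi_j)_{j\geq1}$, a planar Brownian motion $(B^1,B^2)$ and a nondecreasing random sequence $(\Lambda_n)_{n\geq q}$ such that, almost surely,
$$T_n=\tau(\Lambda_n)+o(n^{2-2\gamma}),\qquad M_n=B^2_{\tau(\Lambda_n)}+o(n^{1-\gamma}),\qquad\frac{\Lambda_n}n\to\frac1\sigma.$$
Moreover, for each $n\geq q$, the process $(L_{\Lambda_n+t}-L_{\Lambda_n})_{t\geq0}$ has the law of $L$ and is independent of $\cF_{n-1}$.
\end{prop}
{\bf Proof: } Choose $\gamma>0$ with $(1-3\gamma)(1+\eta/2)>1$ and put $\delta_j=j^{-1+3\gamma}$.

{\it Step 1: construction.} We start from the following independent objects: $(B^1,B^2)$, standard normal variables $\xi_1,\ldots,\xi_{q-1}$, symmetric signs $(\zeta_j)_{j\geq q}$ and uniform variables $(U_j)_{j\geq q}$. Put $\Lambda_q=0$. Stage $j\geq q$ of the construction defines $\xi_j$ and $\Lambda_{j+1}$, and it is either {\it free} or {\it forced}. Stage $q$ is free. Let $\cH_j$ be generated by $\xi_1,\ldots,\xi_{q-1}$, by $(\zeta_i,U_i)_{i<j}$, and by the Brownian motion up to the stopping time $\tau(\Lambda_j)$. Everything defined before stage $j$, including its type, will be $\cH_j$-measurable.

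If stage $j$ is free, put $\Lambda_{j+1}=\Lambda_j+\lambda_j$ and
$$\tilde G_j=\zeta_j\big(\tau(\Lambda_{j+1})-\tau(\Lambda_j)\big)^{-1/2},\qquad\tilde\xi_{j+1}=\tilde G_j\big(B^2_{\tau(\Lambda_{j+1})}-B^2_{\tau(\Lambda_j)}\big).$$
By the strong Markov property and (\ref{lawL}), given $\cH_j$ these two variables are independent, $\tilde G_j$ has density $\tilde\varphi_j$, and $\tilde\xi_{j+1}$ is $N(0,1)$. With $U_j$ as the source of randomness, set $G_j=\tilde G_j$ with probability $\min(1,\varphi_j/\tilde\varphi_j)(\tilde G_j)$, and otherwise draw $G_j$ from the density proportional to $(\varphi_j-\tilde\varphi_j)_+$. This is the usual maximal coupling. Given $\cH_j$, the variable $G_j$ has density $\varphi_j$ and
\begin{equation}\label{couple}
\pr\big(G_j\neq\tilde G_j,\ \min(|G_j|,|\tilde G_j|)\leq\delta_j\mid\cH_j\big)\leq\int_{-\delta_j}^{\delta_j}|\varphi_j-\tilde\varphi_j|.
\end{equation}
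Define $\xi_j=(G_j-m_j)/s_j$. Stage $j+1$ is forced if $|G_j|\leq\delta_j$, and free otherwise.

If stage $j$ is forced, put $\xi_j=\tilde\xi_j$, $G_j=m_j+s_j\xi_j$, $\Lambda_{j+1}=\Lambda_j$, $\tilde G_j=\infty$ and $\tilde\xi_{j+1}=0$. Stage $j+1$ is then free.

Let us check that the $\xi_j$ are i.i.d. $N(0,1)$. The type of stage $j$ is a function of $\xi_1,\ldots,\xi_{j-1}$. If it is free, $\xi_j$ is $N(0,1)$ given $\cH_j\supset\cF_{j-1}$. If it is forced, stage $j-1$ was free, and $\tilde\xi_j$ is $N(0,1)$ given $\cH_{j-1}\vee\sigma(\tilde G_{j-1},U_{j-1})$, which contains $\cF_{j-1}$. In both cases $\xi_j$ is $N(0,1)$ given $\cF_{j-1}$. The last assertion of the proposition is the strong Markov property at $\tau(\Lambda_n)$. Finally, by telescoping,
\begin{equation}\label{tele}
\tau(\Lambda_n)=\sum_{j=q}^{n-1}\frac1{\tilde G_j^2},\qquad B^2_{\tau(\Lambda_n)}=\sum_{j=q}^{n-1}\frac{\tilde\xi_{j+1}}{\tilde G_j}.
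\end{equation}

{\it Step 2: the large terms coincide.} Call $j$ bad if stage $j$ is free and the event in (\ref{couple}) occurs, or if stage $j$ is forced and $|G_j|\leq\delta_j$. In the second case $|G_{j-1}|$ and $|G_j|$ are both at most $\delta_{j-1}$. By Lemma \ref{small}(c),(d), $j$ is bad with probability at most $C\delta_{j-1}^{1+\eta/2}$, which is summable. So a.s. only finitely many $j$ are bad. If $j$ is not bad and $\min(|G_j|,|\tilde G_j|)\leq\delta_j$, then stage $j$ is free and $G_j=\tilde G_j$. Stage $j+1$ is then forced, so $\xi_{j+1}=\tilde\xi_{j+1}$. The terms of index $j$ in (\ref{err}) and (\ref{tele}) are therefore equal.

{\it Step 3: the small terms are negligible.} By Lemma \ref{small}(b),
$$\E\big(G_j^{-2}\one_{\{|G_j|>\delta_j\}}\big)\leq\int_{\delta_j}^\infty2x^{-3}\,\pr(|G_j|\leq x)\,dx\leq Cj^{1-3\gamma}.$$
Consequently the series
$$\sum_jj^{-2+2\gamma}G_j^{-2}\one_{\{|G_j|>\delta_j\}}\qquad\mbox{and}\qquad\sum_jj^{-1+\gamma}\xi_{j+1}G_j^{-1}\one_{\{|G_j|>\delta_j\}}$$
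converge a.s.: the first has finite mean, and the second is a martingale bounded in $L^2$. The same holds with $(\tilde G_j,\tilde\xi_{j+1})$ and the filtration $(\cH_{j+1})$, because $\pr(|\tilde G_j|\leq x)\leq x\E\lambda_j\leq Cx$. Kronecker's lemma and Step 2 give the approximations of $T_n$ and $M_n$.

{\it Step 4: the levels $\Lambda_n$.} We have $\Lambda_n=\sum_{j=q}^{n-1}\lambda_j\one_{\{j\text{ free}\}}$. By H\"older's inequality and Lemma \ref{small}(a),(b), $\E(\lambda_j\one_{\{j\text{ forced}\}})\leq C\delta_{j-1}^{\eta/(1+\eta)}$. Hence $\sum_jj^{-1}\lambda_j\one_{\{j\text{ forced}\}}<\infty$ a.s. By Kronecker's lemma and Lemma \ref{lln}, $\Lambda_n/n\to1/\sigma$ a.s. \qed

To obtain moments we need one more estimate.

\begin{lemma}\label{tail}
For every $p>0$ and all $n\geq1$, $x\geq1$, we have $\pr(T_n<n^2/x)\leq C_px^{-p}$.
\end{lemma}
{\bf Proof: } Since $T_n\geq G_0^{-2}=1$, we may assume that $x\leq n^2$, and then that $n$ is large. Choose $v_0$ in the support of the law of $\bar V_0$ with nonzero second coordinate. Choose $\rho>0$ such that the disc $\mathcal D=\{|v-v_0|\leq3\rho\}$ does not meet the axis $\{s=0\}$. Let $A_n$ be the number of $j\in[q,n)$ with $V_j\in\mathcal D$. We claim that, for some $c_1>0$ and all $p$,
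\begin{equation}\label{count}
\pr(A_n<c_1n)\leq C_pn^{-2p}.
\end{equation}
Put $r=[\sqrt n]$. By (\ref{Vapprox}), the events $\{|\bar V_j^{(r)}-v_0|\leq2\rho\}$ have probability at least $c>0$ for large $n$. They are independent when $j$ runs through a residue class modulo $r$. Apply Hoeffding's inequality to each class in $[n/2,n)$. Outside a set of probability $re^{-c\sqrt n}$, at least $c_1n$ of these events occur. Moreover, (\ref{Vapprox}) and hypercontractivity give, for every $p'\geq2$,
$$\pr\Big(\max_{n/2\leq j<n}|V_j-\bar V_j^{(r)}|>\rho\Big)\leq C_{p'}n^{1-p'\nu/2}.$$
This proves (\ref{count}).

Let $\eps=\sqrt x/n\leq1$. When $V_j\in\mathcal D$, the density $\varphi_j$ is bounded below on $[-1,1]$, so $\pr(|G_j|\leq\eps\mid\cF_{j-1})\geq c_2\eps$. By successive conditioning,
$$\E\Big(e^{c_2\eps A_n}\prod_{j=q}^{n-1}\one_{\{|G_j|>\eps\}}\Big)\leq1.$$
If $T_n<n^2/x$, then $|G_j|>\eps$ for all $j<n$. Therefore
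$$\pr(T_n<n^2/x)\leq e^{-c_1c_2\sqrt x}+C_pn^{-2p}\leq C_px^{-p}.$$
\qed

Here is our main result.

\begin{theorem}\label{th1}
Let $q\geq2$, $H\in(\frac12,1)$, $\alpha>0$ and $a\in\mathbb R$. Let $\hat a_N$ be the estimator (\ref{mle}) and $\sigma$ the constant (\ref{sigma}).
\begin{itemize}
\item[(i)] As $N\to\infty$,
$$N^{\alpha+H-1}(\hat a_N-a)\stackrel{\rm law}{\longrightarrow}\sigma\cN_1\cN_2,\qquad\frac1N\Big(\sum_{j=0}^{n-1}g_j^{-2}\Big)^{1/2}(\hat a_N-a)\stackrel{\rm law}{\longrightarrow}N(0,1).$$
\item[(ii)] For every $p>0$,
$$\lim_{N\to\infty}N^{p(\alpha+H-1)}\,\E|\hat a_N-a|^p=\frac{(2\sigma)^p}{\pi}\,\Gamma\Big(\frac{p+1}2\Big)^2.$$
\item[(iii)] Almost surely, for both signs,
$$\limsup_{N\to\infty}\ \pm\frac{N^{\alpha+H-1}(\hat a_N-a)}{\log\log N}=\sigma.$$
\end{itemize}
In particular, strong consistency, consistency in probability and consistency in $L^p$ (for any given $p>0$) are each equivalent to $\alpha>1-H$.
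\end{theorem}
{\bf Proof: } The statements depend only on the law of $(\xi_j)_{j\geq1}$, so we work on the space of Proposition \ref{strong}. By (\ref{err}),
$$N^{\alpha+H-1}(\hat a_N-a)=\frac{N^\alpha}n\cdot\frac{nM_n}{T_n},$$
where $N^\alpha/n\to1$, and the second statistic in (i) equals $M_n/\sqrt{T_n}$.

(i) Proposition \ref{strong} and (\ref{ansc}) give
\begin{equation}\label{joint}
(T_n/n^2,M_n/n)\stackrel{\rm law}{\longrightarrow}L_{1/\sigma}.
\end{equation}
By (\ref{lawL}), the two statistics converge to $\sigma|\cN_1|\cN_2$ and $\cN_2$. The first limit has the law of $\sigma\cN_1\cN_2$.

(ii) Use the first bound in (\ref{expo}) with $y=x/n$ and $t=n^2/x$, and then Lemma \ref{tail}. For all $n\geq1$, $x\geq1$ and $p>0$,
\begin{equation}\label{ratio}
\pr(n|M_n|/T_n>x)\leq2e^{-x/2}+\pr(T_n<n^2/x)\leq C_px^{-p}.
\end{equation}
So every power of $n|M_n|/T_n$ is uniformly integrable, and the moments converge to $\sigma^p(\E|\cN_1|^p)^2$. This is the stated constant.

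(iii) By Lemma \ref{lil} and Proposition \ref{strong}, $\tau(\Lambda_n)=n^{2+o(1)}$ a.s. Hence $T_n/\tau(\Lambda_n)\to1$ and $n(M_n-B^2_{\tau(\Lambda_n)})/T_n\to0$ a.s. Since $n/\Lambda_n\to\sigma$,
$$\frac{nM_n}{T_n}=(\sigma+o(1))\frac{\Lambda_nB^2_{\tau(\Lambda_n)}}{\tau(\Lambda_n)}+o(1)\quad\mbox{a.s.}$$
The sequence $t_N=\Lambda_{[N^\alpha]}$ satisfies $t_{N+1}/t_N\to1$ and $\log\log t_N\sim\log\log N$ a.s. The null set in Lemma \ref{lil} does not depend on the sequence, so (iii) follows.

If $\alpha>1-H$, then (ii) and (iii) give consistency in all three senses. If $\alpha\leq1-H$, then (i) excludes consistency in probability. \qed

\begin{remark}
By (ii), the mean square error is equivalent to $\sigma^2N^{2-2H-2\alpha}$. By (i) and (\ref{ratio}), the bias is $o(N^{1-H-\alpha})$. Thus the bias suspected in \cite{BTT} is asymptotically negligible compared with the standard deviation.
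\end{remark}

\begin{remark}
The proof applies to any sample sizes $n_N\to\infty$ with $n_{N+1}/n_N\to1$, if $N^\alpha$ and $\log\log N$ are replaced by $n_N$ and $\log\log n_N$. For $n_N=[N^{1-H}\log\log N]$ the estimator is consistent in every $L^p$, but $\limsup|\hat a_N-a|=\sigma$ a.s.
\end{remark}

\noindent{\bf Comment: } As noted in \cite{BTT}, Section 4, the estimator involves the $\xi_j$, through $f_j$ and $g_j$. We do not claim that its rate can be attained from the $Y_j$ alone, or in the model driven by the Hermite process itself. Theorem \ref{th1} is therefore not comparable with the results of \cite{CKM} or \cite{NT}. However, once a value $a_0$ is postulated, the $\xi_j$ can be computed recursively from the observations. The second limit in (i) then gives a test of $a=a_0$ that uses only the $Y_j$ and has the prescribed asymptotic level.

The standard deviations in the simulations of \cite{BTT}, where $\alpha=2$, are much larger than $\sigma N^{-1-H}$. They also exceed the order $N^{-H}$ suggested by the estimates of that paper. We have not reproduced these simulations.

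\section{The case of a nonlinear drift}\label{nonlin}

Let $b$ be a Lipschitz function and $x_0$ a point with $b(x_0)\neq0$. We consider the Euler scheme
$$Y_0=x_0,\qquad Y_{j+1}=Y_j+\frac aNb(Y_j)+f_j+g_j\xi_{j+1}$$
associated with the equation $X_t=x_0+a\int_0^tb(X_s)\,ds+Z_t$. With $w_j=b(Y_j)$ and $n=[N^\alpha]$, the pseudo-MLE is
$$\hat a_N=N\,\frac{\sum_{j<n}w_j(Y_{j+1}-Y_j-f_j)g_j^{-2}}{\sum_{j<n}w_j^2g_j^{-2}}.$$
Thus $\hat a_N-a=N^{1-H}M^w/T^w$, where $M^w=\sum_{j<n}w_j\xi_{j+1}/G_j$ and $T^w=\sum_{j<n}w_j^2/G_j^2$. For $t\in[0,1]$ put
$$W^N_t=\frac1{\sqrt N}\sum_{j=1}^{[Nt]}\xi_j,\qquad Z^N_t=Z^N_{[Nt]/N},\qquad L^N_t=S_N(T_{[Nt]},M_{[Nt]}).$$

\begin{lemma}\label{indep}
The pair $\big(Z^N,(L^N_t)_{t\in\mathbb Q\cap[0,1]}\big)$ converges in law to $\big(Z,(L_{t/\sigma})_{t\in\mathbb Q\cap[0,1]}\big)$, where $Z$ and $L$ are independent. The first component carries the Skorohod topology and the second the product topology.
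\end{lemma}
{\bf Proof: } We show in the Appendix that $(W^N,Z^N)\to(W,Z)$ in law, where $Z$ is the multiple integral with respect to $W$. By (\ref{joint}) the triples $(W^N,Z^N,L^N)$ are tight. Let $(W,Z,L')$ be a limit point.

Let $0<s<t$ be rational and $\theta=\Lambda_{[Ns]+1}$. By Proposition \ref{strong} and (\ref{ansc}),
$$L^N_t-L^N_s-S_N\big(L_{\theta+N(t-s)/\sigma}-L_\theta\big)\to0\quad\mbox{in probability}.$$
The variable $S_N(L_{\theta+N(t-s)/\sigma}-L_\theta)$ has the law of $L_{(t-s)/\sigma}$ and is independent of $\cF_{[Ns]}$. The increment $W^N_t-W^N_s$ is also independent of $\cF_{[Ns]}$. Hence each of $L'_t-L'_s$ and $W_t-W_s$ is independent of $(W_u,L'_u)_{u\leq s}$. Together with (\ref{joint}), this shows that $L'$ has the law of $L_{\cdot/\sigma}$.

Extend $L'$ by right continuity. With respect to their joint filtration, $W$ is a Brownian motion and $L'$ is a L\'evy process without Gaussian part. Two such processes are independent (\cite{IW}, Theorem II.6.3). Since $Z$ is a function of $W$, the limit is identified. \qed

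\begin{theorem}\label{th2}
In the model of this section, strong consistency, consistency in probability and consistency in $L^p$ (for any given $p>0$) of $\hat a_N$ are each equivalent to $\alpha>1-H$. Moreover, for $0<\alpha\leq1$,
$$N^{\alpha+H-1}(\hat a_N-a)\stackrel{\rm law}{\longrightarrow}\frac{\sigma\cN_1\cN_2}{\mathcal J},\qquad\mathcal J=\begin{cases}|b(x_0)|&\mbox{if }\alpha<1,\\[1mm] \int_0^1|b(X_t)|\,dt&\mbox{if }\alpha=1,\end{cases}$$
where $\cN_1$, $\cN_2$ and $X$ are independent.
\end{theorem}
{\bf Proof: } Let $0<\alpha'<1$ and $n'=[N^{\alpha'}]$. Gronwall's lemma gives
$$\max_{j\leq n'}|Y_j-x_0|\leq C\Big(\frac{n'}N+\max_{j\leq n'}|Z^N_{j/N}|\Big).$$
We have $\|Z^N_{j/N}\|_2\leq(j/N)^H$ (see the Appendix). By hypercontractivity and a union bound,
\begin{equation}\label{start}
\pr\Big(\max_{j\leq n'}|w_j-w_0|>\eps\Big)=O(N^{-p})\qquad\mbox{for all }\eps,p>0.
\end{equation}

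{\it Consistency.} If $\alpha>1-H$, take $1-H<\alpha'<\min(\alpha,1)$. The event $\{T^w<w_0^2n'^2/(4x)\}$ is empty for $x>n'^2$, because $T^w\geq w_0^2$. For $1\leq x\leq n'^2$, its probability is at most
$$\pr(T_{n'}<n'^2/x)+C_pN^{-2p}\leq C_px^{-p},$$
by (\ref{start}) with $\eps=|w_0|/2$ and by Lemma \ref{tail}. As in (\ref{ratio}), it follows that $n'M^w/T^w$ is bounded in every $L^p$. Hence $\E|\hat a_N-a|^p\leq C_pN^{p(1-H-\alpha')}$ for all $p$. This gives $L^p$ consistency and, by the Borel--Cantelli lemma, strong consistency. The necessity of $\alpha>1-H$ will follow from the limit law.

{\it Limit law.} Since $\mathcal J>0$ a.s., by (\ref{lawL}) it suffices to show that $S_n(T^w,M^w)\to L_{\mathcal J/\sigma}$ in law, with $L$ independent of $X$. Let $(w_j')$ be another adapted sequence and $\omega=\max_{j<n}|w_j-w'_j|$. Then
$$|T^w-T^{w'}|\leq\omega\max_{j<n}|w_j+w'_j|\,T_n$$
and, by the second bound in (\ref{expo}), for all $\eps,t>0$,
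$$\pr(|M^w-M^{w'}|>\eps n)\leq2e^{-\eps^2/(2t)}+\pr(\omega^2T_n>tn^2).$$
The sequence $T_n/n^2$ is tight. So, as long as $\max_{j<n}|w_j|$ is tight, replacing $w$ by $w'$ causes an error that tends to zero in probability with $\omega$. Note also that, by (\ref{lawL}), $(v^2\tau(t),vB^2_{\tau(t)})$ has the law of $L_{|v|t}$ for all real $v$.

If $\alpha<1$, take $w'_j=w_0$ and conclude by (\ref{start}) and (\ref{joint}).

If $\alpha=1$, Gronwall's lemma shows that the convergence in Lemma \ref{indep} holds jointly with $Y_{[N\cdot]}\to X$, whose paths are continuous. Fix an integer $r\geq 1$, and take $w'_j=w_{[Nk/r]}$ for $[Nk/r]\leq j<[N(k+1)/r]$. By Lemma \ref{indep} and the independence of the increments of $L$,
$$S_N(T^{w'},M^{w'})\stackrel{\rm law}{\longrightarrow}L_{\mathcal J_r/\sigma},\qquad\mathcal J_r=\frac1r\sum_{k=0}^{r-1}|b(X_{k/r})|.$$
As $r\to\infty$, $\mathcal J_r\to\mathcal J$ a.s. and $\limsup_N\pr(\omega>\eps)\to0$ for each $\eps>0$. We conclude by Theorem 3.2 of \cite{Bi}. \qed

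\section*{Appendix: Kernel estimates and convergence of the Hermite random walk}

{\bf Proof of Lemma \ref{kernel}: } For $0\leq k\leq j$ we have $h_k(u)=\int_{j-k}^{j+1-k}(j+u-y)_+^{d-1}dy$. The integrand defining $h^j_k(u)$ has the additional factor $((j+u)/y)^d$, which is at least one on its support. Hence $h_k^j\geq h_k>0$. For all $k\geq0$ we also have $h_k\leq C(k+1)^{d-1}$, so that
\begin{equation}\label{htail}
\|h\|<\infty,\qquad\sup_u\sum_{k>r}h_k(u)^2\leq Cr^{2d-1}=Cr^{-2\nu}.
\end{equation}
If $k\leq j/2$, the additional factor is at most $(j+1)/(j-k)\leq1+2(k+1)/j$, so $h^j_k-h_k\leq C(k+1)^d/j$. If $j/2<k\leq j$, then $j+u-y\geq k-1\geq j/4$ on the domain of integration, so
$$h^j_k\leq Cj^{2d-1}\int_{j-k}^{j+1-k}y^{-d}dy\leq Cj^{2d-1}(j+1-k)^{-d}.$$
Summing the squares, and using (\ref{htail}) for $k>j$, we get
$$\|h^j-h\|^2\leq C\big(j^{-2}j^{2d+1}+j^{4d-2}j^{1-2d}+j^{2d-1}\big)\leq Cj^{-2\nu}.$$
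The monomials in $\Gamma_j$ are orthonormal, so Minkowski's inequality gives
$$\|\Gamma_j(e)-\Gamma_j(e')\|_2\leq q!\,\kappa\int_0^1\|e(u)^{\otimes q}-e'(u)^{\otimes q}\|_{\ell^2}\,du\leq C(\|e\|+\|e'\|)^{q-1}\|e-e'\|.$$
Both estimates of the lemma follow. \qed

It remains to justify the two facts on $Z^N$ used in Section \ref{nonlin}; for $q=2$, see also \cite{ToTu}. For each $N$ we may realize the walk with $\xi_i=\sqrt N(W_{i/N}-W_{(i-1)/N})$. Then $W^N\to W$ uniformly on $[0,1]$. Let $\Pi_N$ be the orthogonal projection of $L^2([0,1]^q)$ onto the functions that are constant on each cube $\Delta_{i_1}\times\cdots\times\Delta_{i_q}$ and vanish when two indices coincide. For $j\leq N$, the right side of (\ref{walk}) is the multiple integral of $\Pi_NF(j/N,\cdot)$. Its increment between $i/N$ and $j/N$ therefore has variance at most $|(j-i)/N|^{2H}$. In particular $\|Z^N_{j/N}\|_2\leq(j/N)^H$, and this bound also holds for $j<q$ because $\sqrt j\leq j^H$.

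Since $2H>1$, Kolmogorov's criterion shows that the linear interpolations of these multiple integrals are tight in $C[0,1]$. The modification of the first $q-1$ values is of order $N^{-H}$. Finally, $\Pi_N$ converges strongly to the identity, so $Z^N_t\to Z_t$ in $L^2$ for each $t$. Hence, in this realization, $(W^N,Z^N)\to(W,Z)$ uniformly on $[0,1]$ in probability.

\begin{thebibliography}{99}

\bibitem{BTT} K. Bertin, S. Torres and C.A. Tudor (2011): Maximum likelihood estimators and random walks in long memory models. Statistics, 45, 361--374. arXiv:0711.0513.

\bibitem{Bi} P. Billingsley (1999): Convergence of Probability Measures, 2nd edition. Wiley.

\bibitem{CW} A. Carbery and J. Wright (2001): Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. Math. Res. Lett., 8, 233--248.

\bibitem{CKM} P. \v Coupek, P. K\v r\'\i\v z and B. Maslowski (2025): Parameter estimation and singularity of laws on the path space for SDEs driven by Rosenblatt processes. Stochastic Process. Appl., 179, 104499.

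\bibitem{dlP} V.H. de la Pe\~na (1999): A general class of exponential inequalities for martingales and ratios. Ann. Probab., 27, 537--564.

\bibitem{DM} R.L. Dobrushin and P. Major (1979): Non-central limit theorems for non-linear functionals of Gaussian fields. Z. Wahrsch. verw. Gebiete, 50, 27--52.

\bibitem{DR} R. Durrett and S.I. Resnick (1978): Functional limit theorems for dependent variables. Ann. Probab., 6, 829--846.

\bibitem{IW} N. Ikeda and S. Watanabe (1989): Stochastic Differential Equations and Diffusion Processes, 2nd edition. North-Holland.

\bibitem{Ja} S. Janson (1997): Gaussian Hilbert Spaces. Cambridge University Press.

\bibitem{KB} M.L. Kleptsyna and A. Le Breton (2002): Statistical analysis of the fractional Ornstein--Uhlenbeck type process. Stat. Inference Stoch. Process., 5, 229--248.

\bibitem{NT} I. Nourdin and T.T.D. Tran (2019): Statistical inference for Vasicek-type model driven by Hermite processes. Stochastic Process. Appl., 129, 3774--3791.

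\bibitem{PT} V. Pipiras and M.S. Taqqu (2010): Regularization and integral representations of Hermite processes. Statist. Probab. Lett., 80, 2014--2023.

\bibitem{Sa} A. Sarantsev (2026): Fast convergence for weighted least squares estimates. arXiv:2605.00198.

\bibitem{SH} A. Sly and C. Heyde (2008): Nonstandard limit theorem for infinite variance functionals. Ann. Probab., 36, 796--805.

\bibitem{St} V. Strassen (1964): An invariance principle for the law of the iterated logarithm. Z. Wahrsch. verw. Gebiete, 3, 211--226.

\bibitem{Ta} M.S. Taqqu (1979): Convergence of integrated processes of arbitrary Hermite rank. Z. Wahrsch. verw. Gebiete, 50, 53--83.

\bibitem{ToTu} S. Torres and C.A. Tudor (2009): Donsker type theorem for the Rosenblatt process and a binary market model. Stoch. Anal. Appl., 27, 555--573.

\bibitem{TV} C.A. Tudor and F.G. Viens (2007): Statistical aspects of the fractional stochastic calculus. Ann. Statist., 35, 1183--1212.

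\end{thebibliography}

\end{document}
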